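# SPARSE IDENTIFICATION OF POLYNOMIAL NARX SYSTEMS WITH GAUSSIAN NOISE: A TWO-LAG COUNTEREXAMPLE AND ONE-LAG CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far structure selection for polynomial nonlinear autoregressive systems with exogenous input (NARX) can go without a stability assumption. The noise is i.i.d. Gaussian, and the open-loop input is i.i.d. and bounded, with a bounded density. We construct explosive systems of degree ten, with two output lags and three non-zero parameters, whose structure no algorithm can consistently recover from one infinite record. Any two members of the family have mutually singular laws. After averaging over the coefficients, however, different structures have mutually absolutely continuous laws. Families of higher degree defeat any prescribed number of independent records. The number of lags cannot be lowered. With one output lag, least squares is strongly consistent for every degree and every parameter, and thresholding it recovers the zero set in finite time almost surely.

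**Key words.** Sparse identification, NARX model, structure selection, impossibility theorem, explosive system, strong consistency.

**MSC codes.** 93E12, 93E24, 62M10

## 1. Introduction.

A nonlinear model is often built by expanding the unknown dynamics in monomials of past inputs and outputs. The number of candidate terms grows quickly with the degree and the lags, and usually only a few contribute. Deciding which coefficients vanish is therefore a basic task of nonlinear identification.

For linear systems the classical theory is very complete. Lai and Wei [4] proved that least squares (LS) is strongly consistent when the smallest eigenvalue of the Gram matrix diverges and dominates the logarithm of the largest. In [5] they proved strong consistency for every scalar linear autoregression, whether stable, marginally stable or explosive.

Sparse identification has been developed under similar eigenvalue conditions. Zhao, Yin and Bai [15] used a weighted $L_1$ penalty, and Wang et al. [14] thresholded the LS estimate. Guo, Wang, Zhao and Zhang [3] proved set convergence for plain and weighted $L_\gamma$ penalties and proposed these methods for NARX structure selection. They verified the eigenvalue conditions for Hammerstein systems with a stable linear part [3, Theorem 5.2].

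For nonlinear autoregressions, the closest results restrict the trajectory. Liu and Li [6] asked whether the behavior found in [5] persists. They proved consistency of a truncated LS estimate on the event that the state does not diverge. Musavi et al. [8, 9] showed that random inputs suffice for real-analytic features; the assumptions in [8] include bounded noise and local input-to-state stability. Siriya et al. [12] allow sub-exponential growth under an excitation condition.

**Motivation of this work.** Example 2 of [3] is a polynomial NARX system with two output lags, Gaussian noise and a term $y_ky_{k-1}$. This term dominates once two consecutive outputs are large, so the system diverges with positive probability. One would like a theorem covering the polynomial class without restrictions on the trajectory. Such a theorem looks plausible, because monomials only become larger when the output diverges. We show that it is false for every algorithm. Under the noise and input assumptions stated in the abstract, our contributions are the following.

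- We prove that no algorithm can consistently decide, from one record of
$$y_{k+1}=y_k^4y_{k-1}^5+b(0)\,y_{k-1}^{10}+b(1)\,y_ky_{k-1}^5+b(2)\,y_k^2+w_{k+1}, \tag{1.1}$$
which one of $b(0),b(1),b(2)$ is zero. Moreover, every estimator of $b$ is inconsistent at almost every $b\in\mathbb R^3$, although any two fixed values of $b$ can be told apart without error.
- For each $L$ we give a two-lag family of higher degree for which $L$ independent records do not suffice.
- With one output lag, we prove that thresholded LS has almost sure parameter and set convergence for every polynomial system. Thus one record suffices for structure selection in all degrees exactly when there is a single output lag.

Section 2 sets up the problem. Section 3 constructs the two-lag systems, and Section 4 treats one lag. Section 5 applies both results to the NARX problem of [3], and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector, or of the coefficient vector of a polynomial. $\mathbb R^S$ is the space of vectors vanishing outside the index set $S$. The letters $c,C$ denote positive constants that may change from line to line. In almost sure (a.s.) statements, they and the constants in $O(\cdot)$ may depend on the sample path.

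## 2. Problem formulation.

Fix $n_y,n_u,M\ge1$ and write $U_k=(u_k,\dots,u_{k-n_u+1})$. The system is
$$y_{k+1}=F(y_k,\dots,y_{k-n_y+1},U_k)+w_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad k\ge0, \tag{2.1}$$
where $\varphi_k$ lists all monomials of degree at most $M$ in the arguments of $F$. The initial outputs are arbitrary known numbers. Let $A^*=\{j:\theta(j)=0\}$, and let $\lambda_{\min}(n),\lambda_{\max}(n)$ be the extreme eigenvalues of $\sum_{k=0}^n\varphi_k\varphi_k^T$. A *record* is one input-output trajectory. The data at time $n$ are the inputs up to $u_n$ and the outputs up to $y_{n+1}$.

**Problem.** Decide whether some measurable function $A_n^*$ of the data satisfies $\mathrm P(A_n^*=A^*)\to1$ for every $\theta$, and whether $\theta$ can be estimated consistently.

**Assumptions.** The following hold throughout.

(A1) The noise $\{w_k\}$ is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

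(A2) The input $\{u_k\}_{k>-n_u}$ is i.i.d., bounded and independent of the noise, and it has a bounded density.

*Remark 2.1.* These assumptions cover the noise and input of [3, Example 2]. For real $x$, complex $z$ and $K,\eta>0$, (A1) gives
$$\mathrm P(|x+w_1|\ge K)\ge p_K:=\mathrm P(w_1\ge K),\qquad \mathrm P(|x+w_1-z|\le\eta)\le\eta/\sigma. \tag{2.2}$$
It also gives $\max_{k\le n+1}|w_k|=O(\sqrt{\log n})$ a.s. and
$$p_*:=\prod_{i\ge0}\mathrm P(|w_1|\le2^i)>0.$$

Let $\mathcal F_k=\sigma\{u_i,w_i:i\le k\}$, and let $\mathcal G_k$ be generated by $w_1,\dots,w_k$ and the entire input sequence. We use Lévy's zero-one law in the following form: if a.s. $\mathrm P(E\mid\mathcal G_k)$ exceeds a positive constant for infinitely many $k$, then $\mathrm P(E)=1$.

## 3. A two-lag family and its properties.

### 3.1. Construction.

Fix an integer $N\ge2$, put $\rho=N^2+1$, and fix $\kappa\ne0$. Let $H(y_k,y_{k-1},U_k)$ be a polynomial in which the output factor $y_k^iy_{k-1}^{i'}$ of every monomial satisfies $\rho i+i'<\rho N$. Consider
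$$y_{k+1}=\kappa\,y_k^{\rho-1}y_{k-1}^{\rho}+b^T\psi_k+H(y_k,y_{k-1},U_k)+w_{k+1},\qquad \psi_k=\big(y_k^jy_{k-1}^{\rho(N-j)}\big)_{j=0}^N. \tag{3.1}$$
Only $b\in\mathbb R^{N+1}$ is unknown. System (1.1) is the case $N=2$, $\kappa=1$, $H=0$.

Define
$$q_b(r)=\sum_{j=0}^Nb(j)r^j,\qquad r_k=y_k/y_{k-1}^\rho .$$
The ratio $r_k$ is a.s. well defined for $k\ge2$, and
$$b^T\psi_k=y_{k-1}^{\rho N}\,q_b(r_k). \tag{3.2}$$

*Remark 3.1.* The leading term of (3.1) alone would give $r_{k+1}=\kappa/r_k$. We will show that the true ratios approach a random 2-cycle of this map so fast that the error beats the large factor in (3.2). The record then carries only finite information about $q_b$ beyond its values at two random points.

### 3.2. Theoretical properties.

We first show that the leading term takes over from every initial state.

**LEMMA 3.2.** *For every $b$, almost surely, for all large $k$,*
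$$y_{k+1}=\kappa\,y_k^{\rho-1}y_{k-1}^\rho(1+\epsilon_k),\qquad |\epsilon_k|\le C/|y_k|,\qquad |y_{k+1}|\ge|y_k|^2\ge2|y_k|>0. \tag{3.3}$$

*Proof.* Put $g_k=b^T\psi_k+H(y_k,y_{k-1},U_k)$. Since the inputs are bounded,
$$|g_k|\le C\max\{1,|y_k|^N,|y_{k-1}|^{\rho N}\} \tag{3.4}$$
with a deterministic $C$. For a constant $K\ge2$, consider the condition
$$|y_{k-1}|\ge K,\qquad |y_k|\ge|y_{k-1}|^N. \tag{3.5}$$

**Step 1: the condition persists.** Suppose that (3.5) holds and $|w_{k+1}|\le|y_k|$. Dividing $g_k+w_{k+1}$ by the leading term gives
$$|\epsilon_k|\le C\big(|y_k|^{N+1-\rho}+|y_{k-1}|^{\rho(N-1)}|y_k|^{1-\rho}\big)\le C\big(|y_k|^{N+1-\rho}+|y_k|^{1-\rho/N}\big)\le C/|y_k|,$$
where $C$ does not depend on $K$. Fix $K$ so large that $C/K\le1/2$ and $|\kappa|K^\rho\ge2$. Then $|y_{k+1}|\ge|y_k|^{\rho-1}\ge|y_k|^N$, so (3.3) holds at $k$ and (3.5) holds at $k+1$.

By induction, (3.3) holds forever from time $k$ if $|w_{k+i+1}|\le2^i$ for all $i\ge0$. This event has probability $p_*$ given $\mathcal G_k$.

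**Step 2: the condition is reached.** Put $\eta=\sigma p_K/(2\rho)$, and choose $K'\ge K$ with $|\kappa|\eta^{\rho-1}K'\ge2$. If $y_k\neq0$, the $\mathcal G_k$-measurable polynomial $z\mapsto F(z,y_k,U_{k+1})$ has degree $\rho-1$ and leading coefficient $\kappa y_k^\rho$. By (2.2), with probability at least $\frac12p_{K'}p_K\mathrm P(|w_1|\le1)$ given $\mathcal G_{k-1}$, all of the following hold:

- $|y_k|\ge K'$;
- $|y_{k+1}|\ge K$, and $y_{k+1}$ is at distance at least $\eta$ from every root of this polynomial;
- $|w_{k+2}|\le1$.

On this event, if $|y_{k+1}|\ge|y_k|^N$, then (3.5) holds at $k+1$. Otherwise
$$|y_{k+2}|\ge|\kappa|\eta^{\rho-1}|y_k|^{N^2+1}-1\ge|y_k|^{N^2}>|y_{k+1}|^N,$$
and (3.5) holds at $k+2$. Step 1 and Lévy's zero-one law finish the proof. ∎

The next lemma identifies the directions in which information stops accumulating.

**LEMMA 3.3.** *For every $b$, the following hold.*

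*(a) Almost surely $r_{2k}\to R$ and $r_{2k+1}\to\kappa/R$, where $R$ is finite and non-zero. The law of $R$ has no atoms.*

*(b) Almost surely there is $C<\infty$ such that, for all $n\ge2$ and all $v\in\mathbb R^{N+1}$ with $q_v(r_n)=q_v(r_{n+1})=0$,*
$$|v^T\psi_k|\le C\|v\|2^{-k},\qquad 0\le k\le n. \tag{3.6}$$
*If $q_v(R)=q_v(\kappa/R)=0$, the same bound holds for all $k\ge0$.*

*Proof.* By (3.3), $r_kr_{k+1}=\kappa(1+\epsilon_k)$ for large $k$. Hence
$$r_{k+2}=r_k\,\frac{1+\epsilon_{k+1}}{1+\epsilon_k}.$$
Since $\sum|\epsilon_k|<\infty$, the two limits exist, are finite and non-zero, and have product $\kappa$.

It follows that $|y_{k-1}|^\rho$ is of the same order as $|y_k|$. The leading term of (3.1) is then of order $|y_k|^\rho$, and (3.4) improves the error bound to $\epsilon_k=O(|y_k|^{N-\rho})$. As $|y_k|$ eventually at least doubles at each step,
$$\sup_{i\ge0}|r_{k+2i}-r_k|=O(|y_k|^{N-\rho}). \tag{3.7}$$

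In particular,
$$y_{2k}-R\,y_{2k-1}^\rho=O(|y_{2k}|^{N+1-\rho})\to0.$$
For a fixed real $x$, (2.2) gives $\mathrm P(|y_{2k}-xy_{2k-1}^\rho|\le\sigma/2\mid\mathcal G_{2k-1})\le1/2$. The probability that these events occur for all large $k$ is therefore zero. Thus $\mathrm P(R=x)=0$, which proves (a).

For (b), let $k'\in\{n,n+1\}$ have the parity of $k$. The ratios are bounded, so $|q_v(r_k)|\le C\|v\||r_k-r_{k'}|$. By (3.2) and (3.7), for $k$ beyond a random index independent of $n$ and $v$,
$$|v^T\psi_k|\le C\|v\||y_k|^{2N-\rho}\le C\|v\|/|y_k|\le C\|v\|2^{-k}.$$
Here we used $\rho-2N=(N-1)^2\ge1$. The finitely many earlier indices are absorbed in $C$. Replacing $r_{k'}$ by the corresponding limit proves the last assertion. ∎

Now suppose that $L$ independent records of (3.1) are observed, indexed by a superscript $(l)$. Let $\mathrm P_b$ be the joint law of the $L$ infinite records, and put
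$$V_n=\sum_{l=1}^L\sum_{k=0}^n\psi_k^{(l)}\psi_k^{(l)T}.$$
For $S\subset\{0,\dots,N\}$, let $\pi_S$ be the standard Gaussian measure on $\mathbb R^S$. Define
$$\mathrm Q_S=\int\mathrm P_b\,\pi_S(db).$$
This is the law of the records when $b$ has support $S$ and random non-zero entries.

**THEOREM 3.4.** *Assume (A1), (A2) and $2L\le N$. For system (3.1):*

*(i) If $b\ne b'$, then $\mathrm P_b$ and $\mathrm P_{b'}$ are mutually singular.*

*(ii) For every $b$, $\sup_n\lambda_{\min}(V_n)<\infty$ a.s.*

*(iii) For every estimator $\hat b_n$, the set of $b\in\mathbb R^{N+1}$ for which $\hat b_n\to b$ in $\mathrm P_b$-probability has Lebesgue measure zero.*

*(iv) If $|S|\ge2L$ and $|S'|\ge2L$, then $\mathrm Q_S$ and $\mathrm Q_{S'}$ are mutually absolutely continuous.*

*Proof.* (i) Since $R$ has no atoms, $q_{b'-b}(R)\ne0$ a.s. under $\mathrm P_b$. By (3.2), the residuals of the first record computed with $b'$ then grow like $|y_k|^N$ along even $k$. Under $\mathrm P_{b'}$ these residuals are the noise. The event that they are $O(k)$ separates the two laws.

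(ii) Since $2L\le N$, some non-zero $q_v$ vanishes at all the points $R^{(l)},\kappa/R^{(l)}$. Lemma 3.3(b) gives $\sup_nv^TV_nv<\infty$.

(iii) We use the Bayesian argument of Sternby [13]. Draw $b$ from the standard Gaussian law $\pi$ on $\mathbb R^{N+1}$. Given the data at time $n$, it is Gaussian with precision matrix $I+V_n/\sigma^2$. Let $\lambda_\infty=\sup_n\lambda_{\min}(V_n)$, which is finite a.s. by (ii).

Projecting on an eigenvector of the smallest eigenvalue shows that every ball of radius $\varepsilon$ has posterior mass at most $\varepsilon(1+\lambda_\infty/\sigma^2)^{1/2}$. By Fatou's lemma, the set on which $\hat b_n$ is consistent has $\pi$-measure at most
$$E\min\{1,\varepsilon(1+\lambda_\infty/\sigma^2)^{1/2}\}.$$
This tends to zero with $\varepsilon$.

(iv) We proceed in four steps.

**Step 1: reduction to affine planes.** Choose $T\subset S$ and $T'\subset S'$ with $|T|=|T'|=2L$. Fix $a\in\mathbb R^{S\setminus T}$ and $a'\in\mathbb R^{S'\setminus T'}$. Put
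$$\mathcal A=a+\mathbb R^T,\qquad \mathcal A'=a'+\mathbb R^{T'}.$$
Let $\phi,\phi'$ be the standard Gaussian densities in the free coordinates of these planes, and let $\mathrm Q,\mathrm Q'$ be the corresponding mixtures of $\mathrm P_b$.

It suffices to prove $\mathrm Q\ll\mathrm Q'$ for all $a,a'$. Indeed, a $\mathrm Q_{S'}$-null event is $\mathrm Q'$-null for some $a'$. It is then $\mathrm Q$-null for every $a$, and hence $\mathrm Q_S$-null. The roles of $S$ and $S'$ are symmetric.

**Step 2: interpolation.** Let $z_n\in\mathbb R^{2L}$ list the pairs $r_n^{(l)},r_{n+1}^{(l)}$, with the even time first in each pair. It is determined by the data at time $n$. Under every $\mathrm P_b$,
$$z_n\to z_\infty=(R^{(l)},\kappa/R^{(l)})_{l=1}^L\quad\text{a.s.}$$
Let $W_T(z)$ be the square matrix $(z(i)^j)_{i\le2L,\,j\in T}$. Then $\det W_T(z_\infty)$ is a Laurent polynomial in $R^{(1)},\dots,R^{(L)}$.

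This Laurent polynomial is not identically zero. To see this, substitute $R^{(l)}=\sqrt\kappa\,(l+1)$, with a complex square root if necessary. Up to a non-zero factor, we obtain $\det W_T$ at the $2L$ distinct positive points $(l+1)^{\pm1}$. That determinant is non-zero, because by Descartes' rule a non-zero polynomial with at most $2L$ terms has fewer than $2L$ positive roots.

The $R^{(l)}$ are independent and have no atoms. Fubini's theorem and induction on $L$ therefore give $\det W_T(z_\infty)\ne0$ a.s. The same holds for $T'$.

Whenever $W_T(z_n)$ and $W_{T'}(z_n)$ are defined and invertible, define $\tau_n:\mathcal A\to\mathcal A'$ by requiring $q_{\tau_nb}=q_b$ at all entries of $z_n$. For fixed data, $\tau_n$ is an affine bijection with Jacobian
$$J_n=|\det W_T(z_n)/\det W_{T'}(z_n)|.$$
Under $\mathrm P_b$, almost surely, $\tau_nb$ converges and $J_n$ has a finite positive limit.

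**Step 3: a bounded likelihood ratio.** Let $f_{b,n}$ be the density of the data at time $n$ with respect to $\nu_n$, the product of the input law and Lebesgue measure on the outputs. Put $v_n=\tau_nb-b$. Under $\mathrm P_b$,
$$\log\frac{f_{b,n}}{f_{\tau_nb,n}}=\frac1{2\sigma^2}\sum_{l=1}^L\sum_{k=0}^n\Big[(v_n^T\psi_k^{(l)})^2-2w_{k+1}^{(l)}\,v_n^T\psi_k^{(l)}\Big].$$
The vectors $v_n$ are eventually bounded, and $q_{v_n}$ vanishes at the entries of $z_n$. By (3.6), the right side is bounded in absolute value by
$$C\sum_{l}\sum_{k\ge0}2^{-k}(1+|w_{k+1}^{(l)}|)<\infty.$$
This bound is pathwise, so the dependence of $v_n$ on later noise causes no difficulty.

Define
$$\Lambda_n=\frac{\phi(b)\,f_{b,n}}{\phi'(\tau_nb)\,f_{\tau_nb,n}\,J_n},$$
with $\Lambda_n=\infty$ when $\tau_n$ is undefined. We have shown that $\limsup_n\Lambda_n<\infty$ a.s. under the joint law $\mathbf P=\phi(b)\,db\,\mathrm P_b$ of the parameter and the records.

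**Step 4: change of variables.** Let $E_n$ be an event determined by the data at time $n$, and let $E_n^0$ be the part of it on which $\tau_n$ is defined. For $t>0$,
$$\mathrm Q(E_n)\le\mathbf P(\Lambda_n>t)+t\int_{E_n^0}\int_{\mathcal A}\phi'(\tau_nb)f_{\tau_nb,n}J_n\,db\,d\nu_n\le\mathbf P(\Lambda_n>t)+t\,\mathrm Q'(E_n).$$
The second inequality substitutes $b'=\tau_nb$ with the data held fixed.

Let $\mathrm Q'(E)=0$. Choose such events $E_n$ with $(\mathrm Q+\mathrm Q')(E\triangle E_n)\to0$. Letting $n\to\infty$ gives
$$\mathrm Q(E)\le\mathbf P(\limsup_n\Lambda_n\ge t).$$
Letting $t\to\infty$ gives $\mathrm Q(E)=0$. ∎

Part (iv) forces an algorithm that succeeds on one of these structures to fail on all the others.

**COROLLARY 3.5.** *In the setting of Theorem 3.4, let $S\ne S'$ each have at least $2L$ elements. Suppose that an estimate $\hat S_n$ of the support satisfies $\mathrm P_b(\hat S_n=S)\to1$ for almost every $b\in\mathbb R^S$. Then*
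$$\int\mathrm P_b(\hat S_n=S)\,\pi_{S'}(db)\to1.$$
*In particular, $\hat S_n$ is inconsistent at almost every $b\in\mathbb R^{S'}$.*

*Proof.* Dominated convergence gives $\mathrm Q_S(\hat S_n\ne S)\to0$. Absolute continuity then gives $\mathrm Q_{S'}(\hat S_n\ne S)\to0$. The last assertion follows from Fatou's lemma. ∎

*Remark 3.6.* The condition $2L\le N$ is exact for this family. For $k=n-1,n$, subtract the known terms of (3.1) from $y_{k+1}$ and divide by $y_{k-1}^{\rho N}$. This gives $q_b(r_k)$ with error $o(2^{-n})$ a.s. The $2L$ limit points are a.s. distinct, by Lemma 3.3(a) and independence. If $2L>N$, interpolation therefore recovers $b$ with error $o(2^{-n})$, and thresholding at $1/n$ recovers its support. For (1.1), two records suffice and one does not.

### 3.3. Comparison with related results.

**Comparison with inconsistency of LS.** Lai and Wei [4] gave an adaptively generated design for which LS is inconsistent. Nielsen [10] and Phillips and Magdalinos [11] studied the inconsistency of LS in vector autoregressions with repeated explosive roots. There, too, the regressors align along a random direction, and this is the closest earlier mechanism we know. Those results concern LS. Theorem 3.4 concerns all estimators for a scalar open-loop system, and the total excitation in the random direction is finite.

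The fact that one real constant can describe an entire doubly exponential sequence to high accuracy is classical [1]. Lemma 3.3 uses a limiting ratio in a similar way.

**Comparison with failures of random exploration.** The counterexamples in [7, 9] use non-analytic features that are informative only in a region the trajectory rarely reaches. Our features are monomials, and by Theorem 3.4(i) every fixed pair of parameters is separated perfectly. The obstruction appears only when a continuum of coefficients is allowed.

Theorem 3.4(ii) also shows that the bound $\liminf_n\lambda_{\min}(n)/n>0$ of [5], whose nonlinear analogue is discussed in [6], fails for polynomial autoregressions.

## 4. Thresholded LS for one lag and its properties.

In this section $n_y=1$, while $M$ and $m=n_u$ are arbitrary.

### 4.1. Thresholded LS algorithm.

The algorithm is standard; see, for example, [14].

**Algorithm 4.1.**

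**Step 1 (LS estimation).** Compute a minimizer $\theta_n$ of $\sum_{k=0}^n(y_{k+1}-\beta^T\varphi_k)^2$.

**Step 2 (Selection).** Set $A_n^*=\{j:|\theta_n(j)|\le1/\log n\}$.

### 4.2. Theoretical properties.

We use two known results. The second follows from the multivariate Remez inequality and the equivalence of norms on polynomials of bounded degree.

**PROPOSITION 4.1.** [4, Theorem 1] *For (2.1) under (A1) and (A2), suppose that $\lambda_{\min}(n)\to\infty$ and $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$ a.s. Then $\|\theta_n-\theta\|^2=O(\log\lambda_{\max}(n)/\lambda_{\min}(n))$ a.s.*

**PROPOSITION 4.2.** [2] *Let $X$ be a bounded random vector with a bounded density, and let $d\ge1$. There is $C$ such that $\mathrm P(|G(X)|\le t\|G\|)\le Ct^{1/d}$ for all $t>0$ and all non-zero polynomials $G$ of degree at most $d$.*

Write $x_k=(y_k,U_k)$. For a polynomial $D$ of degree at most $M$, write
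$$D(y,U)=\sum_{j=0}^MD_j(U)y^j,\qquad \|D\|_n^2=\sum_{k=0}^nD(x_k)^2.$$
Thus $\lambda_{\min}(n)=\min_{\|D\|=1}\|D\|_n^2$. The first lemma bounds $D(x_k)$ from below when one power of $y_k$ dominates.

**LEMMA 4.3.** *There are constants $\delta>0$ and $K>1$, and sets $\mathcal B_D\subset\mathbb R$, each a union of at most $M^2$ intervals of length at most $2\log K$, with the following property. Almost surely, for all large $n$, all $D\neq0$ and all intervals $I\subset[0,n]$ of at least $\log^2n$ integers, at least three quarters of the $k\in I$ satisfy*
$$|y_k|\ge1,\ \ \log|y_k|\notin\mathcal B_D\quad\Longrightarrow\quad|D(x_k)|\ge\frac\delta2\max_j\|D_j\||y_k|^j. \tag{4.1}$$

*Proof.* By Proposition 4.2, choose $\delta$ so that
$$\mathrm P(|G(U_0)|<2\delta)\le\frac1{8(M+1)}$$
for all $G$ of norm one and degree at most $M$. Take a finite net of these polynomials with uniform accuracy $\delta$ on the input range.

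Fix a net element $G$ and an interval $I$. Apply Hoeffding's inequality on each residue class modulo $m$. The probability that $|G(U_k)|<2\delta$ for more than $|I|/(4(M+1))$ indices in $I$ is at most $Ce^{-c|I|}$. A union bound and the Borel–Cantelli lemma exclude this event, for large $n$, simultaneously for all net elements and all the intervals considered. Consequently, for every $D$, at least three quarters of the $k\in I$ satisfy
$$|D_j(U_k)|\ge\delta\|D_j\|\quad\text{for all }j.$$

Choose $C_0\ge\delta$ with $|G(U)|\le C_0\|G\|$ on the input range, and put $K=2MC_0/\delta$. Let $\mathcal B_D$ be the set of $s$ for which two of the non-zero numbers $\|D_j\|e^{js}$ have ratio in $[1/K,K]$. Each pair of indices contributes one interval of length at most $2\log K$. Outside $\mathcal B_D$, the largest of these numbers exceeds each other one by a factor $K$. Since $\delta-MC_0/K=\delta/2$, (4.1) follows. ∎

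The second lemma is the usual combination of a small-ball bound with a covering argument.

**LEMMA 4.4.** *Let $h\ge1$ be an integer. Let $Y_n\ge1$ and $0<\delta_n\le1$ be deterministic, with $\log(Y_n/\delta_n)=o(n)$. Suppose that*
$$\mathrm P\big(|D(x_k)|<\delta_n,\ |y_k|\le Y_n\mid\mathcal F_{k-h}\big)\le1/2 \tag{4.2}$$
*whenever $\|D\|=1$ and $h\le k\le n$. Then a.s., for all large $n$, $\max_{k\le n}|y_k|\le Y_n$ implies $\lambda_{\min}(n)\ge cn\delta_n^2$.*

*Proof.* Fix $D$. By Azuma's inequality, with probability at least $1-Ce^{-cn}$, the event in (4.2) fails for at least a quarter of the positive multiples of $h$ up to $n$.

The unit sphere of polynomials has a net of size $e^{o(n)}$ with uniform accuracy $\delta_n/2$ for $|y|\le Y_n$ and $U$ in the input range. Apply a union bound over this net and the Borel–Cantelli lemma. For large $n$, if $\max_{k\le n}|y_k|\le Y_n$, every $D$ of norm one then satisfies $|D(x_k)|\ge\delta_n/2$ at no fewer than $cn$ times. ∎

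To verify (4.2), we use an elementary bound. Let $q(y)=\sum_{j\le M}q_jy^j$ be non-zero, and let $0<\eta\le1$. Then
$$|y-z|\ge\eta(1+|y|)\ \text{ for every complex root }z\text{ of }q\quad\Longrightarrow\quad|q(y)|\ge(\eta/2)^M\max_j|q_j|. \tag{4.3}$$
Indeed, the hypothesis gives $1+|z|\le2|y-z|/\eta$ for each root. Each $|q_j|$ is at most the modulus of the leading coefficient times $\prod_z(1+|z|)$.

**THEOREM 4.5.** *Let $n_y=1$, and assume (A1) and (A2). For every $\theta$ and every initial output, almost surely,*
$$\|\theta_n-\theta\|^2=O\big(n^{-1/(8M)}\log^2n\big),$$
*and $A_n^*=A^*$ for all large $n$.*

*Proof.* Set convergence follows from the rate, so we prove the rate.

If $F$ has degree $d\ge2$ in $y$, let $A(U)$ be its leading coefficient. Otherwise write $F=A(U)y+A_0(U)$. When $A\not\equiv0$, Proposition 4.2 shows that $\log|A(U_0)|$ has all moments. Denote its mean by $\chi$. The law of the iterated logarithm on each residue class modulo $m$ gives
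$$s_k:=\sum_{i<k}\log|A(U_i)|=\chi k+O(k^{0.6})\quad\text{a.s.} \tag{4.4}$$
The following three cases are exhaustive.

**Case 1: $d\ge2$, or $d=1$ and $\chi>0$.** We first show that a.s. $|y_k|\to\infty$ and
$$|y_k|\le\exp\{Cn^{0.6}-c(j-k)\}\,|y_j|,\qquad 0\le k\le j\le n. \tag{4.5}$$

Suppose $d\ge2$. Call $k$ *good* if $|A(U_{k+i})|\ge\varepsilon2^{-i}$ for all $i\ge0$. By Proposition 4.2 this has positive probability for small $\varepsilon$. By the ergodic theorem there are then infinitely many good times a.s.

For $|y|\ge1$ we have
$$|F(y,U)|\ge|y|^{d-1}(|A(U)||y|-C_1)$$
with a deterministic $C_1$. Choose $K_1\ge1$ with $\varepsilon K_1\ge C_1+3$. Suppose that $k$ is good, $|y_k|\ge K_1$, and $|w_{k+i+1}|\le2^i$ for all $i\ge0$. Induction gives $|y_{k+i}|\ge K_12^i$ and
$$|y_{k+i+1}|\ge3|y_{k+i}|-2^i\ge2|y_{k+i}|.$$
At each good $k$, this event has probability at least $p_{K_1}p_*$ given $\mathcal G_{k-1}$. By Lévy's law, $|y_k|$ eventually at least doubles at every step. Since $y_k\ne0$ a.s. for $k\ge1$, (4.5) follows.

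Suppose instead that $d=1$ and $\chi>0$. With $\Pi_k=\prod_{i<k}A(U_i)$,
$$\frac{y_k}{\Pi_k}=y_0+\sum_{i<k}\frac{A_0(U_i)+w_{i+1}}{\Pi_{i+1}}.$$
The series converges by (4.4). Given the inputs, its sum is a non-degenerate Gaussian variable, so the limit of $y_k/\Pi_k$ is a.s. non-zero. Hence $\log|y_k|=\chi k+O(k^{0.6})$, and (4.5) follows again.

We now bound the LS error. By (4.5), only $O(n^{0.6})$ indices $k\le n$ have $\log|y_k|\in\mathcal B_D$, uniformly in $D$. Lemma 4.3 with $I=[n/2,n]$ gives
$$\|D\|_n^2\ge cn\|D\|^2\quad\text{for all }D. \tag{4.6}$$
Let $t=\lceil n^{0.7}\rceil$. The same lemma with $I=(n-t,n]$ gives, for each $D$, an index $k^*>n-t$ such that
$$\|D_j\||y_{k^*}|^j\le(2/\delta)\|D\|_n\quad\text{for all }j.$$
For $k\le n-2t$, (4.5) gives $|y_k|\le e^{-ct}|y_{k^*}|$. Therefore
$$|D(x_k)-D_0(U_k)|\le Ce^{-ct}\|D\|_n,\qquad k\le n-2t. \tag{4.7}$$

Take $D$ to be the polynomial with coefficient vector $\theta_n-\theta$. The normal equations give
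$$\|D\|_n^2=\sum_{k\le n-2t}D_0(U_k)w_{k+1}+\sum_{k\le n-2t}\big(D(x_k)-D_0(U_k)\big)w_{k+1}+\sum_{n-2t<k\le n}D(x_k)w_{k+1}.$$
We bound the three sums in turn.

- For each input monomial $G$, the Gaussian tail bound and the Borel–Cantelli lemma give $\sum_{k\le n}G(U_k)w_{k+1}=O(n^{0.6})$. By (4.6), the first sum is $O(n^{0.1})\|D\|_n$.
- By (4.7), the second sum is $o(1)\|D\|_n$.
- By the Cauchy–Schwarz inequality, the third sum is $O(\sqrt{t\log n})\|D\|_n$.

Thus $\|D\|_n^2=O(t\log n)$, and (4.6) gives $\|\theta_n-\theta\|^2=O(n^{-0.3}\log n)$.

**Case 2: $d=1$, $A$ is non-constant, and $\chi\le0$.** We have
$$|y_k|\le e^{s_k}|y_0|+\sum_{i=1}^ke^{s_k-s_i}(C+|w_i|).$$
By (4.4), $\max_{k\le n}|y_k|\le Y_n:=\exp(n^{0.7})$ for large $n$. We verify (4.2) with $h=2m$ and a constant $\delta_n$.

Fix $D$ of norm one, condition on $\mathcal F_{k-2m}$, and put $s=k-m$. Then
$$y_k=\Pi\,y_s+\Xi,\qquad \Pi=\prod_{i=s}^{k-1}A(U_i),\qquad |\Xi|\le C\Big(1+\sum_{s<i\le k}|w_i|\Big).$$
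The input $u_s$ enters neither $y_s$ nor $U_k$. It occupies each of the $m$ positions once in $U_s,\dots,U_{k-1}$. Since $A$ is non-constant, $\Pi$ has some degree $d'\ge1$ in $u_s$. Its leading coefficient $G$ is a non-zero polynomial in the other inputs of these windows, all of which are independent of $\mathcal F_{k-2m}$.

By Proposition 4.2 there is $a\in(0,1)$, independent of $D$ and $k$, for which the event
$$\mathcal E=\Big\{|G|\ge a,\ \ \max_j|D_j(U_k)|\ge a,\ \ \max_{s<i\le k}|w_i|\le1/a\Big\}$$
has conditional probability at least $3/4$. On $\mathcal E$, we have $|\Xi|\le C_a$ and $1+|y_k|\le C_a(1+|y_s|)$ for a deterministic $C_a$.

Let $z$ be a root of $D(\cdot,U_k)$, and let $0<\eta\le1$. Split the event $\mathcal E\cap\{|y_k-z|<\eta(1+|y_k|)\}$ into two parts.

- If $|y_s|\le\eta^{-1/2}$, then $|y_k-z|\le2C_a\eta^{1/2}$. Integrating over $w_k$ alone bounds the probability of this part by $C\eta^{1/2}$.
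- If $|y_s|>\eta^{-1/2}$, then $|\Pi-z/y_s|\le3C_a\eta^{1/2}$. Hence $u_s$ lies within $(3C_a\eta^{1/2}/a)^{1/d'}$ of a root of the polynomial $u_s\mapsto\Pi-z/y_s$. Integrating over $u_s$ alone bounds this part by $C\eta^{1/(2d')}$.

Choose $\eta$ so that the total over the at most $M$ roots is at most $1/4$. By (4.3), condition (4.2) holds with $\delta_n=a(\eta/2)^M$. Lemma 4.4 gives $\lambda_{\min}(n)\ge cn$. Since $\log\lambda_{\max}(n)=O(n^{0.7})$, Proposition 4.1 gives $\|\theta_n-\theta\|^2=O(n^{-0.3})$.

**Case 3: $d\le1$, and $A$ is a constant with $|A|\le1$.** For large $n$,
$$|y_{k+1}|\le|y_k|+\log n,\qquad k\le n. \tag{4.8}$$
Hence $\log\lambda_{\max}(n)=O(\log n)$. Put $Y_n=n^{1/(4M)}$.

Choose $0<a\le\min\{1,\sigma/(4M)\}$ so that $\mathrm P(\max_j|D_j(U_k)|<a)\le1/4$ whenever $\|D\|=1$. Given $\mathcal F_{k-m}$, the probability that $y_k$ lies within $a$ of a root of $D(\cdot,U_k)$ is at most $1/4$, by (2.2). By (4.3), condition (4.2) holds with $h=m$ and $\delta_n=a(a/(4Y_n))^M$. Lemma 4.4 therefore gives, for large $n$,
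$$\max_{k\le n}|y_k|\le Y_n\quad\Longrightarrow\quad\lambda_{\min}(n)\ge cn^{1/2}.$$

Suppose instead that $\max_{k\le n}|y_k|>Y_n$, and fix $D\ne0$. The number and lengths of the intervals in $\mathcal B_D$ are bounded uniformly in $D$. So, for large $n$, there is $Z\in[Y_n^{1/2},Y_n/2]$ with
$$[\log Z,\log2Z]\cap\mathcal B_D=\emptyset,\qquad Z>|y_0|.$$
Let $k_2$ be the first time at which $|y_k|>2Z$, and let $k_1$ be the last earlier time at which $|y_k|<Z$. By (4.8), $k_2-k_1\ge Z/\log n$. At all times strictly between them, $|y_k|\in[Z,2Z]$. Lemma 4.3 on this interval gives
$$\|D\|_n^2\ge c\|D\|^2n^{1/(8M)}/\log n.$$

In both situations $\lambda_{\min}(n)\ge cn^{1/(8M)}/\log n$. Proposition 4.1 now gives the asserted rate. ∎

### 4.3. Comparison with related methods.

The set convergence theorems in [3, 14, 15] assume an eigenvalue condition, while Theorem 4.5 derives convergence from the model itself. Case 1 lies outside the condition of Proposition 4.1: the constant regressor forces $\lambda_{\min}(n)\le n+1$, whereas $\log\lambda_{\max}(n)\ge cn$. It also lies outside the non-divergent and sub-exponential settings of [6, 12]. Those works allow more general features or noise than we do. We do not claim that the rate in Theorem 4.5 is optimal.

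## 5. Application to structure selection of NARX models.

The two preceding sections answer the problem of Section 2 in terms of the number of output lags.

**THEOREM 5.1.** *Consider one record of (2.1) under (A1) and (A2), with any $n_u\ge1$ and any initial outputs.*

*(a) If $n_y=1$, then for every $M$ and every $\theta$, Algorithm 4.1 is strongly consistent and finds $A^*$ in finite time a.s.*

*(b) If $n_y\ge2$ and $M\ge10$, no algorithm satisfies $\mathrm P(A_n^*=A^*)\to1$ for every $\theta$ with exactly three non-zero entries. No estimator converges to $\theta$ in probability for every such $\theta$.*

*Proof.* Part (a) is Theorem 4.5.

For (b), the class contains (1.1). Take $N=2$, $L=1$, $S=\{0,1\}$ and $S'=\{0,2\}$. Almost every $b$ in either plane gives a $\theta$ with exactly three non-zero entries. Corollary 3.5 excludes set convergence on both planes.

Suppose that an estimator $\hat b_n$ were consistent at all these parameters. Then $\hat b_n(2)\to0$ in $\mathrm Q_S$-probability. By Theorem 3.4(iv), the same holds in $\mathrm Q_{S'}$-probability. This contradicts consistency on $\mathbb R^{S'}$, where $b(2)\ne0$ almost everywhere. ∎

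*Remark 5.2.* Part (b) applies to both $L_\gamma$ algorithms of [3], however their exponents, weights and penalty levels are chosen from the data. It does not contradict the theorems of [3], because their excitation assumptions fail here. By Theorem 3.4(ii) and eigenvalue interlacing, $\lambda_{\min}(n)$ stays bounded for every dictionary containing the entries of $\psi_k$.

*Remark 5.3.* With $N=2$, the term $H$ in (3.1) may be
$$a_1y_k+a_2y_{k-1}+\sum_{i=1}^{n_u}c_if(u_{k+1-i})$$
for any polynomial $f$. Adding three monomials to a second-order Hammerstein system of the kind covered by [3, Theorem 5.2] therefore makes structure selection impossible, even when the Hammerstein part is known.

## 6. Conclusion.

Under i.i.d. Gaussian noise and a bounded i.i.d. open-loop input with bounded density, structure selection extends to every polynomial NARX system with one output lag, without stability. With two or more output lags and degree at least ten, no algorithm achieves it for all systems from one record. In higher degree, the same holds for any prescribed number of independent records.

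The counterexamples are explosive and occupy particular sparse supports. We make no claim about generic parameters of the full polynomial dictionary. Degrees two through nine with at least two output lags remain open, including the quadratic class of [3, Example 2].

## REFERENCES

[1] A. V. Aho and N. J. A. Sloane, *Some doubly exponential sequences*, Fibonacci Quarterly, 11 (1973), pp. 429–437.

[2] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Mathematics of the USSR-Izvestiya, 7 (1973), pp. 345–356.

[3] J. Guo, Y. Wang, Y. Zhao, and J.-F. Zhang, *Sparse parameter identification for stochastic systems based on $L_\gamma$ regularization*, SIAM Journal on Control and Optimization, 62 (2024).

[4] T. L. Lai and C. Z. Wei, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, The Annals of Statistics, 10 (1982), pp. 154–166.

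[5] T. L. Lai and C. Z. Wei, *Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters*, Journal of Multivariate Analysis, 13 (1983), pp. 1–23.

[6] Z. Liu and C. Li, *Asymptotic behavior of least squares estimator for nonlinear autoregressive models*, arXiv:1909.06773, 2019.

[7] H. Mania, M. I. Jordan, and B. Recht, *Active learning for nonlinear system identification with guarantees*, Journal of Machine Learning Research, 23 (2022).

[8] N. Musavi, Z. Guo, G. Dullerud, and Y. Li, *Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees*, arXiv:2411.00656, 2024.

[9] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, *Finite sample identification of analytic nonlinear systems*, arXiv:2608.29908, 2026.

[10] B. Nielsen, *Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination*, discussion paper, Nuffield College, Oxford, 2008.

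[11] P. C. B. Phillips and T. Magdalinos, *Inconsistent VAR regression with common explosive roots*, Econometric Theory, 29 (2013), pp. 808–837.

[12] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, *Non-asymptotic bounds for closed-loop identification of sub-exponentially growing nonlinear stochastic systems*, arXiv:2412.04157, 2024.

[13] J. Sternby, *On consistency for the method of least squares using martingale theory*, IEEE Transactions on Automatic Control, 22 (1977), pp. 346–352.

[14] Z. Wang, M. Li, Y. Xing, and X. Zhu, *An efficient sparse identification algorithm for stochastic systems with general observation sequences*, Kybernetika, 62 (2026), pp. 286–304.

[15] W. X. Zhao, G. Yin, and E.-W. Bai, *Sparse system identification for stochastic systems with general observation sequences*, Automatica, 121 (2020), 109162.
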